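\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\gs}{\gamma_{\mathrm{s}}}
\newcommand{\ga}{\gamma_{\mathrm{a}}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Estimation with Mostly Faulty Sensors: Sharp Exponents for the EM Attractor and for Finding It by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrade, Figueiredo, and Xavier showed that a variant of the \emph{expectation-maximization} (EM) algorithm for noisy and faulty sensors has an attractor when the number $N$ of sensors is large, so that its distributed version converges locally. We determine how large $N$ must be for the attractor to exist, and for it to be found, when most sensors are faulty. The regressors are standard Gaussian in dimension $d\to\infty$, the signal-to-noise ratio $s$ is fixed, each sensor works with probability $p\to0$, and $N=dp^{-\gamma}$, with $\log d\le p^{-o(1)}$. There are two thresholds, $\gs=\min\{2,(1+\sqrt{1+4/s})/2\}$ and $\ga=\min\{2,1+1/s\}$. Below $\gs$, estimation is impossible. Above $\gs$, it is possible and EM has an attractor near the truth. Above $\ga$, and with $p$, $s$, and the noise variance known, one round of averaging lands in the basin of that attractor. Between the thresholds, which differ for every $s>1/2$, order $d$ rounds are necessary. Here a round is one product with the regressor matrix and one with its transpose, and all other computation is unrestricted. The argument extends to every generalized linear model with Gaussian regressors, finite mutual information, a uniformly distributed parameter direction, and $N$ proportional to $d$: no algorithm with $o(d)$ rounds passes the barrier given by the state evolution of approximate message passing. That barrier was previously established for a bounded number of rounds with Lipschitz updates.
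\end{abstract}

\begin{IEEEkeywords}
Distributed Estimation, Faulty Sensors, EM, Banach-Picard Iteration, Query Complexity, Approximate Message Passing.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{network} of unreliable sensors can make up in number what it lacks in quality. To do so, it must estimate the quantity of interest without knowing which sensors are working. Distributed EM algorithms were proposed for this task in \cite{pereira} and \cite{AFX}, and the latter work proves a local guarantee: as the number of sensors grows, the EM map acquires an attractor near the truth. This leaves two questions. How many sensors are needed for the attractor to exist? Once it exists, can the network reach it without being told where it is? This paper answers both, at the level of exponents, when most sensors are faulty. We first describe the statistical model and the model of computation, and then summarize the results and their relation to earlier work.

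\subsection{Problem Statement: Estimation with Faulty Sensors}

Sensor $n\in\{1,\ldots,N\}$ holds a regressor $h_n\sim\mathcal N(0,I_d)$ and a measurement
\begin{equation}\label{model}
y_n=Z_n\,h_n^T\mu^\star+w_n,
\end{equation}
where $Z_n\in\{0,1\}$ equals $1$ with probability $p$, the noise $w_n$ is Gaussian, and all these variables are independent. This is the model of \cite[Sec.~IV]{AFX}. We choose units in which $w_n\sim\mathcal N(0,1)$ and write
\[
\mu^\star=\sqrt s\,v,\qquad \|v\|=1,
\]
so that $s$ is the signal-to-noise ratio of a working sensor. The direction $v$ is uniform on the sphere. By rotational invariance, our positive results also hold for every fixed $v$.

An estimator may use $p$ and $s$, and returns a unit vector $\hat v$. Its \emph{overlap} is $(\hat v^Tv)^2$, and it is \emph{consistent} if $\hat v^Tv\to1$ in probability.

\subsection{Problem Statement: Rounds of Averaging}\label{rounds}

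The basic step of a consensus-based estimator has the following form. The agents share a vector $q\in\R^d$, agent $n$ evaluates $h_n^Tq$ and chooses a weight $a_n$, and the network averages the vectors $a_nh_n$. Let $\HH$ be the $N\times d$ matrix with rows $h_n^T$. We allow a much stronger version of this step.

A \emph{$K$-round algorithm} is given the whole vector $y$ and an independent random seed. In each round, it
\begin{enumerate}
\item chooses $q\in\R^d$ and learns $\HH q$ (a \emph{right query});
\item chooses $a\in\R^N$ and learns $\HH^Ta$ (a \emph{left query}).
\end{enumerate}
After $K$ rounds, it outputs $\hat v$. Every choice is an arbitrary measurable function of everything seen so far, which we call the \emph{transcript}. There is no limit on memory, precision, or computation.

This class contains gradient EM, EM with an iterative solver for the M-step, power and Lanczos methods for spectral initialization, message passing, Langevin sampling, and any combination or restart of these. With $d$ rounds, an algorithm can read all of $\HH$. Hence a lower bound of order $d$ is the strongest possible.

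\subsection{Contributions and Related Work}

Define
\begin{equation}\label{exponents}
\gs=\min\Big\{2,\frac{1+\sqrt{1+4/s}}{2}\Big\},\quad
\ga=\min\Big\{2,1+\frac1s\Big\}.
\end{equation}
We have $\gs<\ga$ exactly when $s>1/2$. The gap is widest at $s=1$, where $\gs\approx1.618$ and $\ga=2$. Our contributions are as follows. The first two concern the regime $N=\lceil dp^{-\gamma}\rceil$, $p\to0$, $d\to\infty$, $\log d\le p^{-o(1)}$.

\begin{enumerate}\itemsep0.15cm
\item The exponent $\gs$ is the threshold both for consistent estimation and for the existence of an EM attractor near the truth, with the EM map updating all the parameters.
\item The exponent $\ga$ is the threshold for estimation in few rounds. One round suffices above it, and order $d$ rounds are necessary below it. In between, the local guarantee of \cite{AFX} holds, but no initialization that takes $o(d)$ rounds comes close to the attractor.
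\item If \eqref{model} is replaced by any observation law with finite mutual information and $N/d$ converges, then $o(d)$ rounds cannot pass the barrier given by the state evolution of \emph{approximate message passing} (AMP).
\end{enumerate}

The attractor theorem of \cite{AFX} keeps $d$ and the true parameters fixed, assumes a non-singular Fisher information, and gives no sample size. Quantitative local and global guarantees for EM are known for the symmetric, equally weighted mixture of two regressions \cite{BWY,kwon19,kwon21}. In that model, at a fixed signal-to-noise ratio, EM succeeds with nearly the statistically optimal number of samples.

The closest work to our lower bounds is that of Celentano, Montanari, and Wu \cite{CMW} and Montanari and Wu \cite{MW}. They prove that AMP is optimal among first-order methods with Lipschitz updates and a number of iterations that stays bounded as $d\to\infty$. They allow more general priors than we do. For the uniform prior, we remove the regularity assumption on the updates and replace the bounded number of iterations by $o(d)$. Unrestricted matrix-vector queries were studied in \cite{SER}, which gives logarithmic lower bounds for PCA at a fixed eigengap, and in \cite{BHSW}, which gives linear lower bounds for ill-conditioned least squares. In our problem $\HH$ is well conditioned.

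Gaps between the statistically optimal error and that of AMP are known in several generalized linear models \cite{barbier}, and large gaps in noisy single-index models are studied in \cite{NSE}. Message passing for compressed sensing with faulty sensors is studied numerically in \cite{schulke}. Statistical-query lower bounds for noiseless regression with additive oblivious contamination appear in \cite{DGKLP}. To our knowledge, these works contain neither the two thresholds for \eqref{model} nor a linear lower bound on the number of rounds.

We borrow several tools. Gaussian conditioning is used as in \cite{bolthausen,SER}, and the orthogonalization of queries as in \cite{SER,MW}. The calculations that produce \eqref{exponents} are of the kind used for detecting sparse mixtures \cite{CJJ,CW}; in particular, $\ga$ is the exponent for detecting the working sensors from $y$ alone. The main new tool is an exact representation of an arbitrary query algorithm by a Brownian motion whose clock is the current overlap. It is reminiscent of the Brownian limit of incremental AMP \cite{montanariSK}, but it holds in finite dimension and for every algorithm.

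\subsection{Organization of the Paper}
Section~\ref{review} recalls the EM map, and Section~\ref{main} states the results. Section~\ref{lower} proves the lower bounds on the number of rounds. Section~\ref{upper} locates the statistical threshold, constructs the attractor, and analyzes the one-round estimator. Two technical proofs are in the appendices.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, or spectral for matrices. For a subspace $A$, $P_A$ is the orthogonal projector onto it and $P_A^\perp=I-P_A$. The Gaussian density is $\mathcal N(\cdot|m,\sigma^2)$, and $\KL$ is the Kullback--Leibler divergence. Positive constants $c,C$ may change from line to line and depend on fixed parameters such as $s$, but never on $N,d,p,K$. We use the variational inequality \cite[Sec.~4.9]{BLM}
\begin{equation}\label{DV}
\E_{\PP}[\varphi]\le\KL(\PP\|\PP')+\log\E_{\PP'}[e^{\varphi}].
\end{equation}
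A random vector $M$ is \emph{$V$-subgaussian} if $\E e^{t^TM}\le e^{V\|t\|^2/2}$ for all $t$.

\section{Review of the EM Map}\label{review}

Let $\theta=(\mu,\pi,\sigma^2)$, so that the truth is $\theta^\star=(\mu^\star,p,1)$. The log-likelihood is $L_N(\theta)=\frac1N\sum_n\phi(y_n,h_n,\theta)$, where
\[
\phi=\log\big(\pi\mathcal N(y|h^T\mu,\sigma^2)+(1-\pi)\mathcal N(y|0,\sigma^2)\big).
\]
We write
\begin{equation}\label{uwx}
u=h^T\mu,\qquad w=y-u,\qquad x=yu-\tfrac12u^2 .
\end{equation}
The posterior probability that a sensor works is
\[
r=\frac{\pi e^{x/\sigma^2}}{1-\pi+\pi e^{x/\sigma^2}}.
\]
With $\Gamma=\frac1N\sum_nr_nh_nh_n^T$ and $\psi=\frac1N\sum_nr_ny_nh_n$, the map $T_N$ of \cite{AFX} sends $\theta$ to
\begin{align*}
\mu^+&=\Gamma^{-1}\psi,\qquad \pi^+=\frac1N\sum_nr_n,\\
(\sigma^2)^+&=\frac1N\sum_n\big(r_n(y_n-u_n)^2+(1-r_n)y_n^2\big).
\end{align*}
Equivalently,
\begin{equation}\label{TN}
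T_N(\theta)=\theta+A_N(\theta)^{-1}\nabla L_N(\theta),
\end{equation}
where $A_N=\mathrm{diag}\big(\Gamma/\sigma^2,\ 1/(\pi(1-\pi)),\ 1/(2\sigma^4)\big)$.

An \emph{attractor} is a fixed point at which the Jacobian has spectral radius less than one. The existence of an attractor of $T_N$ is the hypothesis from which \cite{AFX} deduces local linear convergence of distributed EM, by means of the distributed Banach-Picard iteration \cite{DBPI}.

\section{Main Results}\label{main}

The first two theorems concern the following regime, in which $s,\gamma>0$ are fixed:
\begin{equation}\label{regime}
d\to\infty,\quad p\to0,\quad \log d\le p^{-o(1)},\quad N=\lceil dp^{-\gamma}\rceil .
\end{equation}
For example, $p$ may be any negative power of $d$.

\begin{theorem}\label{phases}
In the regime \eqref{regime}, the following hold.
\begin{description}
\item[a)] If $\gamma<\gs$, the expected overlap of every estimator tends to $0$.
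\item[b)] If $\gs<\gamma<\ga$, some $d$-round algorithm is consistent. Every consistent algorithm uses at least $cd$ rounds, and the expected overlap of every algorithm with $o(d)$ rounds tends to $0$.
\item[c)] If $\gamma>\ga$, the one-round estimator \eqref{oneround} is consistent.
\end{description}
\end{theorem}

\begin{theorem}\label{attractor}
In the regime \eqref{regime}, let $\gamma>\gs$ and $\epsilon>0$. With probability tending to $1$, the map $T_N$ has an attractor $\hat\theta=(\hat\mu,\hat\pi,\hat\sigma^2)$ with
\[
\|\hat\mu-\mu^\star\|^2\le p^{\gamma-\gs-\epsilon},
\]
and its iterates converge to $\hat\theta$ from every $(\mu^0,p,1)$ with $\|\mu^0-\mu^\star\|\le p^\epsilon$. If $\gamma>\ga$, they also converge to $\hat\theta$ from $(\sqrt s\,\hat v,p,1)$, with $\hat v$ given by \eqref{oneround}.
\end{theorem}

The lower bound in Theorem~\ref{phases}b) follows from an inequality that holds at all sizes.

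\begin{theorem}\label{finite}
Let $s>0$ and $1<\beta<\ga$. There is $C=C(s,\beta)$ such that, for all $N,d,K\ge1$, all $0<p\le1/2$, and every $K$-round algorithm,
\[
\E\|P_Qv\|^2\le C\,\frac{K+Np^\beta}{d},
\]
where $Q$ is the span of the right queries and the output.
\end{theorem}

Exact EM forms and inverts a $d\times d$ matrix, so it is not itself a few-round algorithm. It can nevertheless be simulated by one, which gives the following corollary (proved in Appendix~\ref{appEM}).

\begin{corollary}\label{EMslow}
In the regime \eqref{regime}, let $\gamma<\ga$. Fix $R\ge2$, and let $\Theta_R$ be the set where $\|\mu\|\le R$, $p/R\le\pi\le1-1/R$, and $1/R\le\sigma^2\le R$. Iterate $T_N$ from a point of $\Theta_R$ computed in $o(d)$ rounds. If $k^2\log N=o(pd)$, then $\max_j|v^T\mu^j|\to0$ in probability, where the maximum is over the iterates $j\le k$ that precede the first exit from $\Theta_R$.
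\end{corollary}

Finally, replace \eqref{model} by a general observation law. Let $g=\HH v$, and let the $y_n$ be conditionally independent, with $y_n$ drawn from a fixed law depending on $g_n$. To describe one sensor, take a scalar Brownian motion $B$, draw $y$ from this law with $g=B_1$, and define, for $0\le m<1$,
\begin{equation}\label{Psi}
U_m=\frac{B_1-B_m}{1-m},\qquad \Psi(m)=\E\big[\E[U_m|y,B_m]^2\big].
\end{equation}

\begin{theorem}\label{general}
Suppose that the mutual information $I(g_1;y_1)$ is finite, $d\to\infty$, and $N/d\to\alpha\in(0,\infty)$. If $\bar m\in(0,1)$ satisfies
\begin{equation}\label{barrier}
\frac{\bar m}{1-\bar m}>\alpha\Psi(\bar m),
\end{equation}
then every algorithm with $o(d)$ rounds has $\PP\big((\hat v^Tv)^2\ge\bar m\big)\to0$.
\end{theorem}

\begin{rem}
The recursion $m^+/(1-m^+)=\alpha\Psi(m)$ is the state evolution of Bayes-optimal generalized AMP, which uses one round per iteration \cite{rangan,JM,barbier}. Condition \eqref{barrier} says that $\bar m$ is a level that this recursion cannot cross from below. Thus Theorem~\ref{general} is sharp whenever the state evolution is valid and \eqref{barrier} holds just above its limit. We do not use this fact.
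\end{rem}

\begin{rem}
The lower bounds rest on no complexity conjecture, but they concern only the model of Section~\ref{rounds}. They do not exclude polynomial-time algorithms that read all of $\HH$. Nor do they cover schemes in which different agents apply their regressors to different vectors in the same round, as the distributed Banach-Picard iteration does before consensus is reached.
\end{rem}

\section{Lower Bounds on the Number of Rounds}\label{lower}

\subsection{Roadmap}

Right queries give information about $g=\HH v$, and left queries turn that information into overlap with $v$. A bound on the gain of each round would deteriorate with $K$, so we bound the total gain at once.

Lemma~\ref{brownian} shows that, while the overlap stays below $\bar m$, all right queries together reveal no more than a Brownian path ending at $g$, observed up to time $\bar m$. Lemma~\ref{core} shows that the total gain is controlled by the projection of a single vector $U_{\bar m}$ onto the span of the left queries. The conditional mean of that vector contributes at most its norm, whatever the value of $K$. Lemma~\ref{adaptive} bounds the contribution of the remainder.

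Throughout this section, $y_n$ has a conditional density $f(\cdot|g_n)$ with respect to its marginal law. This holds for \eqref{model}, and whenever the mutual information is finite.

\subsection{A Brownian Representation}

We first put the algorithm in a normal form. The output is made the right query of one more round, and we rename $K+1$ as $K$. After each left query $a$, we add the right query $\HH^Ta$. We then orthonormalize the queries on each side, replacing a redundant query by any new direction. These changes lose no information and can only enlarge the span of the right queries. We assume $4K\le d$ and $K\le N$.

Round $k$ now consists of three queries: a free right query $q_{2k-1}$, a left query $a_k$, and the right query $q_{2k}$ proportional to $P_Q^\perp\HH^Ta_k$. Here and below, $Q$ and $A$ are the spans of the right and left queries already made, and $m=\|P_Qv\|^2$. We write $m_j$ for the value of $m$ after $q_j$, with $m_0=0$.

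The transcript determines $\HH P_Q$ and $P_A\HH$. Hence the new information is $P_A^\perp\HH q$ for a right query, and $P_Q^\perp\HH^Ta$ for a left query.

\begin{lemma}\label{brownian}
Let $v$ be uniform on the sphere, $B$ a standard Brownian motion in $\R^N$, and $\xi_1,\ldots,\xi_K$ standard Gaussian vectors in $\R^d$, all independent. Draw $y_n$ from $f(\cdot|B_{1,n})$. Run the algorithm, answering a right query $q$, with $c=q^Tv$, by
\begin{equation}\label{right}
P_A^\perp\HH q:=c^{-1}P_A^\perp(B_{m+c^2}-B_m),
\end{equation}
and the left query $a_k$ by
\begin{equation}\label{left}
P_Q^\perp\HH^Ta_k:=(a_k^TU_m)\,P_Q^\perp v+P_{Q+\R v}^\perp\xi_k,
\end{equation}
where $U_m=(B_1-B_m)/(1-m)$. Then $v$ and the transcript have the same joint law as in the original model.
\end{lemma}

\begin{proof}
Consider first the reference model in which $y$ has its marginal law but is independent of $(\HH,v)$. The transcript is then independent of $v$, so $c\ne0$ and $m<1$ almost surely.

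Given $v$ and the transcript, $P_A^\perp\HH P_Q^\perp$ is a standard Gaussian matrix from $Q^\perp$ to $A^\perp$. This follows by induction, because each query reveals one row or column of this block in a basis determined by the past. Thus the new information is standard Gaussian in $A^\perp$ or in $Q^\perp$, and at each stage the conditional law of $g=\HH v$ is
\begin{equation}\label{lawg}
\mathcal N\big(P_A\HH v+P_A^\perp\HH P_Qv,\ (1-m)P_A^\perp\big).
\end{equation}

Now run \eqref{right}--\eqref{left} with $y$ independent of $B$. We claim that after every query:
\begin{description}
\item[i)] given $v$ and the transcript, $t\mapsto P_A^\perp(B_{m+t}-B_m)$ is a standard Brownian motion in $A^\perp$;
\item[ii)] $P_A^\perp\HH P_Qv=P_A^\perp B_m$ and $P_A\HH v=P_AB_1$.
\end{description}
Both hold initially.

For a right query, i) shows that \eqref{right} is standard Gaussian in $A^\perp$, and independence of increments preserves i). Both sides of the first identity in ii) increase by $cP_A^\perp\HH q$, and the second identity is unchanged.

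For a left query, i) shows that $\sqrt{1-m}\,a_k^TU_m$ is standard Gaussian. Since $\|P_Q^\perp v\|^2=1-m$, the vector \eqref{left} is standard Gaussian in $Q^\perp$. The components of the Brownian motion in i) orthogonal to $a_k$ are independent of this answer, which preserves i). The first identity in ii) is preserved by projection, and the second because
\[
a_k^T\HH v=a_k^T\HH P_Qv+(1-m)a_k^TU_m=a_k^TB_1 .
\]

The answers therefore have the correct law. By i) and ii), the conditional law of $B_1$ is \eqref{lawg}. So $(v,\text{transcript},B_1)$ has the law of $(v,\text{transcript},g)$ in the reference model. Weighting these two laws by $\prod_nf(y_n|B_{1,n})$ and $\prod_nf(y_n|g_n)$, respectively, gives the two models of the statement.
\end{proof}

\subsection{The Total Gain in Overlap}

From now on we work in the model of Lemma~\ref{brownian}. Fix $\bar m\in(0,1)$ and write $U=U_{\bar m}$. For each sensor, we may choose a discrete \emph{label} $J_n$, which is a fixed function of $(y_n,B_{\bar m,n},U_n)$ and, in the model \eqref{model}, of $Z_n$. Let $\mathcal F$ be generated by $v$, $y$, the seed, the $\xi_k$, the labels, and the path of $B$ on $[0,\bar m]$. Put
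\[
S_n=\E[U_n|y_n,B_{\bar m,n},J_n],\qquad X=U-S .
\]
The $S_n$ are i.i.d. Given $\mathcal F$, the $X_n$ are independent and centered.

By \emph{$K$ adaptive measurements} of $X$ we mean a vector $z$ with entries $z_k=a_k^TX$, where $a_1,\ldots,a_K$ are orthonormal and $a_k$ is a function of $z_1,\ldots,z_{k-1}$.

\begin{lemma}\label{core}
We have
\begin{equation}\label{coreineq}
\min\{m_{2K},\bar m\}\le\lambda+\frac{b^2}{b^2+\chi},\quad b=\|S\|+\|z\|+\Delta,
\end{equation}
for random variables with the following properties:
\begin{description}
\item[a)] $\lambda\ge0$ and $\E\lambda\le2K/d$;
\item[b)] $\chi$ is the minimum of $K$ chi-square variables, each with at least $d-2K$ degrees of freedom;
\item[c)] $\Delta\ge0$ and $\E\Delta^2\le K\bar m/(1-\bar m)$;
\item[d)] given $\mathcal F$, $z$ consists of $K$ adaptive measurements of $X$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Free right queries.} Just before $q_{2k-1}$, the normal form gives $P_A\HH P_Q^\perp=0$. The law \eqref{lawg} then depends on $v$ only through $P_Qv$. The posterior density of $v$ is proportional to the integral of $\prod_nf(y_n|g_n)$ against that law. Hence, given the transcript, the direction of $P_Q^\perp v$ is uniform in $Q^\perp$. Therefore
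\begin{equation}\label{rec1}
1-m_{2k-1}=(1-\lambda_k)(1-m_{2k-2}),
\end{equation}
with $\lambda_k\in[0,1]$ and $\E\lambda_k=1/(d-2k+2)$. Put $\lambda=\sum_k\lambda_k$.

\emph{Left queries.} Let $b_k=a_k^TU_{m_{2k-1}}$, and let $\chi_k$ be the squared norm of the last term of \eqref{left}. It is chi-square with $d-2k$ degrees of freedom. Since $q_{2k}$ is the normalization of \eqref{left}, we have, with $m=m_{2k-1}$,
\[
(q_{2k}^Tv)^2=\frac{b_k^2(1-m)^2}{b_k^2(1-m)+\chi_k}.
\]
This rearranges to
\begin{equation}\label{rec2}
\frac1{1-m_{2k}}=\frac1{1-m_{2k-1}}+\frac{b_k^2}{\chi_k}.
\end{equation}

Put $\chi=\min_k\chi_k$. Let $\kappa$ be the number of $k\le K$ with $m_{2k-1}\le\bar m$, and let $j=\min\{2\kappa+1,2K\}$. Then $m_j\ge\min\{m_{2K},\bar m\}$, and \eqref{rec1}--\eqref{rec2} give
\[
1-m_j\ge\frac{\prod_k(1-\lambda_k)}{1+\chi^{-1}\sum_{k\le\kappa}b_k^2}
\ge\frac{\chi}{\chi+\sum_{k\le\kappa}b_k^2}-\lambda .
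\]
It remains to prove $\sum_{k\le\kappa}b_k^2\le b^2$. For $k\le\kappa$, write
\begin{equation}\label{split}
b_k=a_k^TS+a_k^TX+a_k^T(U_{m_{2k-1}}-U_{\bar m}).
\end{equation}
The squares of the first terms add up to at most $\|S\|^2$, by orthonormality.

Let $\Delta^2$ be the sum of the squares of the third terms. Let $\mathcal G_m$ be generated by $v$, $y$, the seed, the $\xi_k$, $B_1$, and the path of $B$ on $[0,m]$. We have
\[
U_m=B_1-\frac{B_m-mB_1}{1-m}.
\]
The last fraction is a Brownian motion evaluated at time $m/(1-m)$, and is independent of $\mathcal G_0$. By \eqref{right}--\eqref{left}, $m_{2k-1}$ is a stopping time for $(\mathcal G_m)$, and $a_k$ is known at that time. On the event $k\le\kappa$, the third term thus has conditional second moment at most $\bar m/(1-\bar m)$. This proves c).

Finally, condition on $\mathcal F$. Knowing $a_i^TX$ is then the same as knowing $a_i^TB_1$. Given these numbers for $i<k$, we can run \eqref{right}--\eqref{left} until either $a_k$ is chosen or a right query asks for the path beyond time $\bar m$. So they determine whether $k\le\kappa$ and, if so, they determine $a_k$. After round $\kappa$, complete the sequence by any fixed orthonormal rule. The second terms of \eqref{split} are then the first $\kappa$ entries of a vector $z$ as in d). The triangle inequality completes the proof.
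\end{proof}

\subsection{Adaptive Measurements}

One exact linear measurement can reveal all the coordinates of a discrete vector. The next lemma shows that a little smoothness prevents this.

\begin{lemma}\label{adaptive}
Let $X'=M+\epsilon G$, where $M$ is $V$-subgaussian and $G$ is an independent standard Gaussian vector. Put $V'=V+\epsilon^2$. Any $K$ adaptive measurements $z$ of any random vector $X$ satisfy
\[
\E\|z\|^2\le4V'\Big(\KL(X\|X')+\frac K2\log\frac{2V'}{\epsilon^2}\Big).
\]
\end{lemma}

\begin{proof}
For a fixed $N\times K$ matrix $O$ with orthonormal columns, let $\varphi_O$ be the density of $O^TX'$. For all vectors $e$ and $t$, we have $-\|e\|^2/(2\epsilon^2)\le-t^Te+\epsilon^2\|t\|^2/2$. Taking $e=z-O^TM$ and $t=z/V'$ gives
\begin{align*}
\varphi_O(z)&=(2\pi\epsilon^2)^{-K/2}\,\E e^{-\|z-O^TM\|^2/(2\epsilon^2)}\\
&\le(2\pi\epsilon^2)^{-K/2}e^{-\|z\|^2/(2V')}.
\end{align*}

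Let $O(z)$ be the matrix of the directions that the adaptive rule chooses when its answers are $z$. If the rule is applied to a standard Gaussian vector, then $z$ is standard Gaussian and, given $z$, the unmeasured component is standard Gaussian in the orthogonal complement of $O(z)$. By a change of measure, if the rule is applied to $X'$, then $z$ has density $\varphi_{O(z)}(z)$. The bound above is uniform in $O$, so for $X'$,
\[
\E e^{\|z\|^2/(4V')}\le(2V'/\epsilon^2)^{K/2}.
\]
Now apply \eqref{DV}.
\end{proof}

\subsection{Proof of Theorem \ref{finite}}\label{prooffinite}

The claim is trivial if the normal form has $4K>d$. If $N<K$, we add sensors that the algorithm ignores, which changes the bound by at most a factor of $2$. So Lemma~\ref{core} applies.

Consider one sensor and drop its index. For $0\le\bar m\le1/2$, let $\varsigma^2=1+s(1-\bar m)$ and
\begin{gather*}
\delta=\frac{\sqrt s\,(y-\sqrt sB_{\bar m})}{\varsigma^2},\qquad
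\Lambda=\frac{\mathcal N(y|\sqrt sB_{\bar m},\varsigma^2)}{\mathcal N(y|0,1)},\\
\varrho=\PP(Z=1|y,B_{\bar m})=\frac{p\Lambda}{1-p+p\Lambda}.
\end{gather*}
Given $(y,B_{\bar m},Z)$, the variable $U$ is Gaussian with mean $Z\delta$. Its variance is $1/(1-\bar m)$ if $Z=0$ and $1/((1-\bar m)\varsigma^2)$ if $Z=1$. Both values lie in $[1/(1+s),2]$.

We claim that, for all small enough $\bar m\ge0$ and large enough $R$, depending only on $s$ and $\beta$,
\begin{equation}\label{moment}
\E\big[\varrho^2\delta^2e^{\delta^2/R}\big]\le Cp^\beta .
\end{equation}
Indeed, $\varrho\le(2p\Lambda)^{\beta-1}$, so the left side is
\[
p\,\E\big[\varrho\,\delta^2e^{\delta^2/R}\big|Z=1\big]\le2p^\beta\,\E\big[\Lambda^{\beta-1}\delta^2e^{\delta^2/R}\big|Z=1\big].
\]
Given $Z=1$, write $B_{\bar m}=\sqrt{\bar m}\,G_1$ and $y=\sqrt{s\bar m}\,G_1+\varsigma G_2$, with $G_1,G_2$ independent and standard Gaussian. Then
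\begin{equation}\label{G12}
\delta=\sqrt s\,G_2/\varsigma,\qquad\Lambda=\varsigma^{-1}e^{(y^2-G_2^2)/2}.
\end{equation}
The exponent in the last expectation is a quadratic form in $(G_1,G_2)$. It tends to $(\beta-1)sG_2^2/2$ as $\bar m\to0$ and $R\to\infty$. Since $(\beta-1)s<1$, the expectation is finite, and it does not depend on $p$. This proves \eqref{moment}. Fix such $\bar m>0$ and $R$.

We choose labels that disclose the status of the sensors that already look likely to work:
\[
J=Z\,\mathbf 1\{\varrho>e^{-\delta^2/R}\}.
\]
Then $S=Z\delta$ on the event in braces, and $S=\varrho\delta$ off it. On that event $\varrho\le\varrho^2e^{\delta^2/R}$. So \eqref{moment}, summed over the sensors, gives $\E\|S\|^2\le CNp^\beta$.

On the same event, $Z\delta-S=0$. Off it,
\[
\E\big[e^{(Z\delta)^2/R}\big|\mathcal F\big]\le1+\varrho e^{\delta^2/R}\le2,
\]
which implies that the centered variable $Z\delta-S$ is conditionally $CR$-subgaussian \cite[Secs.~2.5--2.6]{vershynin}. By the bounds on the conditional variance of $U$, the vector $X$ has, given $\mathcal F$, the law of $M+\epsilon G$, where $\epsilon^2=1/(1+s)$ and $M$ is $(CR+2)$-subgaussian. Lemma~\ref{adaptive}, with zero divergence, gives $\E\|z\|^2\le CK$.

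Consequently $\E b^2\le C(K+Np^\beta)$. Also, $\PP(\chi<d/4)\le Ke^{-cd}\le CK/d$. By \eqref{coreineq},
\[
\bar m\,\E m_{2K}\le\E\lambda+\frac4d\,\E b^2+\PP(\chi<d/4),
\]
and the theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{general}}

Let $J_n$ be the integer $i$ for which $U_n\in[(2i-1)R,(2i+1)R)$. As $R\to\infty$, $S_n\to\E[U_n|y_n,B_{\bar m,n}]$ almost surely. The variables $S_n^2$ are bounded by conditional expectations of $U_n^2$, hence uniformly integrable in $R$. Thus $\E S_n^2\to\Psi(\bar m)$. By \eqref{barrier}, we can fix $R$ such that
\[
\tau:=\alpha\,\E S_1^2<\frac{\bar m}{1-\bar m}.
\]

Let $\nu$ be the conditional density of $X_1$ given $\mathcal F$. It exists, and $\E\log\nu(X_1)<\infty$, because $U_1$ is Gaussian and independent of $B_{\bar m,1}$, so that its mutual information with $(y_1,B_{\bar m,1},J_1)$ is at most $I(g_1;y_1)$ plus the finite entropy of $J_1$. The density $\nu$ is supported on an interval of length $2R$. So $\E[1/\nu(X_1)]\le2R$, and $\log\nu(X_1)$ is integrable.

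Let $\nu_\epsilon$ be the convolution of $\nu$ with $\mathcal N(0,\epsilon^2)$, for $\epsilon\le1$. We claim that
\begin{equation}\label{KL0}
\E\,\KL(\nu\|\nu_\epsilon)\to0\quad\text{as }\epsilon\to0 .
\end{equation}
Cover the support by $\lceil2R/\epsilon\rceil$ intervals of length $\epsilon$. On such an interval $\mathcal I$, we have $\nu_\epsilon\ge c\epsilon^{-1}\int_{\mathcal I}\nu$. Hence $\E[1/\nu_\epsilon(X_1)]\le C(R+1)$, and the positive parts of $-\log\nu_\epsilon(X_1)$ are uniformly integrable. Since $\nu_\epsilon\to\nu$ almost everywhere, Fatou's lemma for the negative parts gives
\[
\limsup_{\epsilon\to0}\E[-\log\nu_\epsilon(X_1)]\le\E[-\log\nu(X_1)],
\]
which is \eqref{KL0}.

Given $\mathcal F$, the vector $X$ is $R^2$-subgaussian, by Hoeffding's lemma. Apply Lemma~\ref{adaptive} conditionally, with $M$ distributed as $X$. Since $K=o(d)$,
\[
\limsup_{d\to\infty}\frac{\E\|z\|^2}{d}\le4(R^2+1)\,\alpha\,\E\,\KL(\nu\|\nu_\epsilon).
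\]
The left side does not depend on $\epsilon$, so it is zero.

In probability, we now have $\|S\|^2/d\to\tau$ and $\chi/d\to1$, while $\|z\|^2/d$, $\Delta^2/d$, and $\lambda$ tend to $0$. The right side of \eqref{coreineq} therefore tends to $\tau/(1+\tau)<\bar m$. Thus $m_{2K}<\bar m$ with probability tending to $1$. \hfill$\square$

\section{The Statistical Threshold and the Attractor}\label{upper}

\subsection{Where the Information Lies}

The exponent $\ga$ came from the sensors whose measurement alone suggests that they work. The exponent $\gs$ comes from the sensors for which the pair $(y,h^T\mu^\star)$ suggests it. We use the notation \eqref{uwx}.

\begin{lemma}\label{where}
\begin{description}
\item[a)] If $y\sim\mathcal N(0,1)$ and $u\sim\mathcal N(0,s)$ are independent, then $\E e^{\beta x}<\infty$ for $1<\beta<\gs$.
\item[b)] Let $s>1/2$ and $t=\gs-1$. Let $p\to0$, $\|\mu\|^2\to s$, $\sigma^2\to1$, and $\pi/p\to1$. There is $u_0$ of order $\sqrt{\log(1/p)}$ such that, on the square
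\[
(u,w)\in[u_0,u_0+1]\times[tu_0,tu_0+1],
\]
we have $r\ge1/2$, and the density of $(u,w)$ under $\theta$ is at least $p^{\gs+o(1)}$.
\end{description}
\end{lemma}

\begin{proof}
In a), the expectation equals $(1-s\beta(\beta-1))^{-1/2}$, and $s\beta(\beta-1)<1$ by \eqref{exponents}.

For b), define $u_0>0$ by $(t+\frac12)u_0^2=\sigma^2\log\frac{1-\pi}{\pi}$. On the square, $x=uw+u^2/2\ge(t+\frac12)u_0^2$, so $r\ge1/2$. Since $t(1+t)=1/s$,
\[
\frac{u_0^2}{2s}+\frac{(tu_0)^2}{2}=t\big(t+\tfrac12\big)u_0^2=(t+o(1))\log\frac1p .
\]
The working sensors alone thus contribute a density $p^{1+t+o(1)}$.
\end{proof}

\subsection{Proof of Theorem \ref{phases}}

\emph{Part a).} Let $\PP_v$ be the law of one pair $(y,h)$, and let $\PP_0$ be its law when $y$ is pure noise. Then $d\PP_v/d\PP_0=1+p(e^x-1)$, with $\mu=\mu^\star$ in \eqref{uwx}. Choose $\beta$ with $\max\{1,\gamma\}<\beta<\gs$. We have $(1+a)\log(1+a)-a\le C|a|^\beta$ for $a\ge-1$, so Lemma~\ref{where}a) gives $\KL(\PP_v\|\PP_0)\le Cp^\beta$.

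If the data are drawn from $\PP_0$, then $\hat v$ is independent of $v$. The even moments of $\sqrt d\,\hat v^Tv$ are then at most those of a standard Gaussian, so $\E e^{d(\hat v^Tv)^2/4}\le\sqrt2$. By \eqref{DV}, under the true law,
\[
\E(\hat v^Tv)^2\le\frac4d\big(CNp^\beta+\log\sqrt2\big)\to0 .
\]

\emph{Part b).} Both lower bounds follow from Theorem~\ref{finite} with $\gamma<\beta<\ga$. For the upper bound, read $\HH$ in $d$ rounds and maximize the likelihood over a $1/N$-net of the sphere with at most $(3N)^d$ points. By convexity, $\KL(\PP_v\|\PP_{v'})\le ps\|v-v'\|^2/2$. Moving $v$ to the nearest point of the net thus changes the law of the $N$ samples by $o(1)$ in total variation, and we may assume that $v$ is in the net.

Fix $\epsilon>0$ and a point $v'$ with $\rho=v^Tv'\le1-\epsilon$. Then
\[
u':=\sqrt s\,h^Tv'=\rho u+\sqrt{s(1-\rho^2)}\,\zeta,
\]
with $\zeta$ standard Gaussian and independent of $(u,y)$. If $u\ge1/\epsilon$, $w\ge0$, and $\zeta\le0$, then $y-u'\ge w+1$, and so
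\[
\frac{d\PP_{v'}}{d\PP_v}\le1-r(1-e^{-1/2})\le1-\frac r3 .
\]
The squared Hellinger distance between $\PP_v$ and $\PP_{v'}$ is therefore at least
\[
c\,\E\big[r^2\,\mathbf 1\{u\ge1/\epsilon,\ w\ge0\}\big]\ge p^{\gs+o(1)}.
\]
For $s\le1/2$, the last bound comes from a fixed square, on which $r\ge cp$. For $s>1/2$, it comes from Lemma~\ref{where}b).

By Markov's inequality for the square root of the likelihood ratio, the likelihood of $v'$ is at least that of $v$ with probability at most $\exp(-Np^{\gs+o(1)})$. Since $\gamma>\gs$ and $\log N\le p^{-o(1)}$, a union bound over the net proves consistency.

\emph{Part c).} Take $\bar m=0$ in Section~\ref{prooffinite}, so that $F(y):=\E[g|y]=\varrho\delta$. Define
\begin{equation}\label{oneround}
\hat v=\frac{\sum_nF(y_n)h_n}{\|\sum_nF(y_n)h_n\|}.
\end{equation}
The numerator has mean $N\Psi(0)v$, where $\Psi(0)=p\,\E[\varrho\delta^2|Z=1]$. In \eqref{G12}, we have $\varrho\ge cp$ when $1\le G_2\le2$. We also have $\varrho\ge1/2$ when $sG_2^2/2\ge\log(\sqrt{1+s}/p)$, an event of probability $p^{1/s+o(1)}$. Hence $\Psi(0)\ge p^{\ga+o(1)}$.

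Since $\E[g^2|y]\le1+\delta^2$, the total variance of the numerator is at most $N\E[F^2(d+\delta^2)]$. By \eqref{moment}, this is at most $Ndp^{\ga-o(1)}$. Chebyshev's inequality gives, with probability tending to $1$,
\begin{equation}\label{onerate}
\|\hat v-v\|^2\le p^{\gamma-\ga-o(1)}.
\end{equation}
This completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{attractor}}

The three parameters are estimated at different scales, so we change coordinates. Let $\omega=p^{\gs/2}$, $\ell=\log\frac\pi{1-\pi}$, $\eta=\sigma^{-2}$, and
\[
\vartheta=(\mu,\ \ell,\ \eta/\omega).
\]
Let $\mathcal B$ be the closed ball of radius $p^{\epsilon_0}$ around $\vartheta^\star$. The following lemma is proved in Appendix~\ref{appcurv}.

\begin{lemma}\label{curvature}
In the regime \eqref{regime}, let $\gamma>\gs$ and $\epsilon_0>0$. With probability tending to $1$, all the eigenvalues of $-\nabla_\vartheta^2L_N$ are $p^{\gs+o(1)}$, uniformly on $\mathcal B$, and
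\[
\|\nabla_\vartheta L_N(\vartheta^\star)\|^2\le p^{\gamma+\gs-o(1)}.
\]
\end{lemma}

Take $\epsilon_0$ smaller than $\epsilon$ and $(\gamma-\gs)/2$. If $\gamma>\ga$, take it also smaller than $(\gamma-\ga)/2$. By strong concavity, the maximizer $\hat\vartheta$ of $L_N$ on $\mathcal B$ satisfies
\[
\|\hat\vartheta-\vartheta^\star\|^2\le p^{\gamma-\gs-o(1)}.
\]
It is thus interior, and it is the only stationary point in $\mathcal B$. By \eqref{TN}, it is a fixed point of $T_N$.

To see that it is an attractor, we use the missing-information argument of \cite{DLR}, as \cite{AFX} does for the population map. Let $\mathcal Q(\theta'|\theta)$ be the average complete-data log-likelihood at $\theta'$, with each $Z_n$ replaced by $r_n(\theta)$. Jensen's inequality gives
\begin{equation}\label{minorize}
L_N(\theta')-L_N(\theta)\ge\mathcal Q(\theta'|\theta)-\mathcal Q(\theta|\theta).
\end{equation}
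At the stationary point $\hat\theta$, direct differentiation shows that the Hessian of $\mathcal Q(\cdot|\hat\theta)$ is $-A_N(\hat\theta)$. Definiteness of the Hessian at a stationary point does not depend on the coordinates, so
\[
0\prec-\nabla_\theta^2L_N(\hat\theta)\preceq A_N(\hat\theta).
\]
The Jacobian $I+A_N^{-1}\nabla^2_\theta L_N$ of $T_N$ at $\hat\theta$ therefore has its eigenvalues in $[0,1)$.

Now let $\theta^0$ be one of the starting points in the statement. By Lemma~\ref{curvature},
\[
L_N(\hat\vartheta)-L_N(\vartheta)=p^{\gs+o(1)}\|\vartheta-\hat\vartheta\|^2\quad\text{on }\mathcal B .
\]
The choice of $\epsilon_0$ and \eqref{onerate} then show that $\theta^0$ lies in $\mathcal B$, and that $L_N(\theta^0)$ exceeds the maximum of $L_N$ on the boundary of $\mathcal B$.

Join $\theta$ to $T_N(\theta)$ by moving first $\pi$, then $\sigma^2$, and then $\mu$, each along a segment. Each segment ends at the maximizer of $\mathcal Q(\cdot|\theta)$ in the variable being moved, and $\mathcal Q$ increases along it. By \eqref{minorize}, $L_N\ge L_N(\theta)$ on the whole path. Hence the iterates never leave $\mathcal B$. Moreover, $T_N$ is continuous, and it increases $L_N$ strictly except at stationary points. Every limit point of the iterates is therefore stationary, and so equals $\hat\theta$. \hfill$\square$

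\section{Conclusion}

With Gaussian regressors and mostly faulty sensors, the EM map of \cite{AFX} has an attractor near the truth at the same exponent at which estimation becomes possible, namely with $dp^{-\gs+o(1)}$ sensors. Locating it in few rounds of averaging requires $dp^{-\ga+o(1)}$ sensors, and the number of rounds needed drops there from order $d$ to one. For $s>1/2$, local and global guarantees in this model of computation are thus separated by a power of $1/p$. The same method shows that the state-evolution barrier holds for $o(d)$ rounds of unrestricted computation. We have not determined the behavior exactly at the thresholds, nor whether a polynomial-time algorithm with full access to the regressors can succeed between them.

\appendices

\section{Proof of Lemma \ref{curvature}}\label{appcurv}

Let $e=(e_\mu,e_\ell,e_\eta)$ be a unit vector, let $\partial_e$ be the derivative along $e$ in the coordinates $\vartheta$, and put $\xi=h^Te_\mu$. Up to an additive constant,
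\[
\phi=\tfrac12\log\eta-\tfrac12\eta y^2-\log(1+e^\ell)+\log(1+e^{\ell+\eta x}).
\]
Therefore
\begin{equation}\label{score}
\begin{aligned}
\partial_e\phi={}&r(\eta w\xi+e_\ell+\omega e_\eta x)\\
&-\pi e_\ell+\tfrac12\omega e_\eta(\eta^{-1}-y^2).
\end{aligned}
\end{equation}
On $\mathcal B$ we have $\|\mu\|^2\to s$, $\eta\to1$, and $\pi/p\to1$. Also $p\le\omega$. All the estimates below are uniform over $\mathcal B$ and over $e$.

\subsubsection*{Step 1: Moments}
Let
\[
D=\omega(1+y^2)+r(1+y^2+u^2)^2 .
\]
From \eqref{score} and its derivative,
\begin{equation}\label{envelope}
|\partial_e\phi|+|\partial_e^2\phi|\le CD(1+\xi^2).
\end{equation}
We have $r\le\min\{1,e^{\eta x}\}$, and $x\le-u^2/4$ when $|u|\ge4|y|$. Hence $D\le C(1+y^2)^2$.

Let $1<\beta<\gs$. We claim that, for $D$ evaluated at $\vartheta\in\mathcal B$ and data drawn under $\vartheta'\in\mathcal B$,
\begin{equation}\label{Dmoment}
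\E_{\vartheta'}\big[D^2e^{c\xi^2}\big]\le Cp^\beta .
\end{equation}
The first term of $D$ contributes $O(\omega^2)$. For the second, use $r^2\le Cp^\beta e^{\beta\eta x}$ on the faulty component. Use $r^2\le Cp^{\beta-1}e^{(\beta-1)\eta x}$ on the working component, whose weight is $O(p)$.

This leaves two integrals, each of a polynomial times the exponential of a quadratic form in at most four standard Gaussian variables. When $\vartheta=\vartheta'=\vartheta^\star$ and $c=0$, both exponentials have the finite integral of Lemma~\ref{where}a). Finiteness is a strict inequality on the largest eigenvalue of the quadratic form. It therefore persists, with a uniform bound, under small perturbations and polynomial factors. This proves \eqref{Dmoment}.

In particular, $\E_\vartheta(\partial_e\phi)^2\le p^{\gs-o(1)}$. The score at $\vartheta^\star$ is centered, so
\[
\E\|\nabla_\vartheta L_N(\vartheta^\star)\|^2\le\frac{d+2}{N}\,p^{\gs-o(1)}.
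\]
Markov's inequality gives the bound on the gradient.

\subsubsection*{Step 2: Fisher information}
We show that
\begin{equation}\label{fisher}
\E_\vartheta(\partial_e\phi)^2\ge p^{\gs+o(1)}.
\end{equation}
Write $\xi=e_1u/\|\mu\|+e_2\zeta$, where $e_1^2+e_2^2=\|e_\mu\|^2$ and, under $\vartheta$, $\zeta$ is standard Gaussian and independent of $(u,w)$.

On the cube $(u,w,\zeta)\in[0,1]^3$, the density is bounded below and $r=(1+o(1))pe^x$. There, \eqref{score} is a linear combination, with coefficients $pe_1,pe_2,pe_\ell,\omega e_\eta$, of four functions that converge uniformly to
\[
e^xwu/\sqrt s,\qquad e^xw\zeta,\qquad e^x-1,\qquad\tfrac12(1-y^2).
\]
These are linearly independent, as one sees by setting $u=0$, then $w=0$, then $\zeta=0$. Hence
\[
\E_\vartheta(\partial_e\phi)^2\ge c\,(p^2+\omega^2e_\eta^2).
\]
This proves \eqref{fisher} if $\gs=2$ or $e_\eta^2\ge1/2$.

Otherwise, consider the square of Lemma~\ref{where}b), with $\zeta\in[0,1]$. On this cube, $r\ge1/2$ and
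\[
\partial_e\phi=r\Big(\frac{\eta e_1}{\|\mu\|}uw+\eta e_2w\zeta+e_\ell\Big)+O(\omega u_0^2).
\]
Translate the cube to $[0,1]^3$. The coefficients of $uw$, $w\zeta$, and $1$ in the bracket become $\eta e_1/\|\mu\|$, $\eta e_2$, and $e_\ell+\eta e_1tu_0^2/\|\mu\|$. Since $e_1^2+e_2^2+e_\ell^2\ge1/2$, the Lebesgue integral of the squared bracket is at least $cu_0^{-4}=p^{o(1)}$. The error term is smaller by a power of $p$. Multiplying by the lower bound on the density proves \eqref{fisher}.

\subsubsection*{Step 3: Expected Hessian}
Let $Y=\partial_e^2\phi(\vartheta)$. By the information identity and Steps 1 and 2,
\[
\E_\vartheta Y=-\E_\vartheta(\partial_e\phi)^2=-p^{\gs+o(1)}.
\]
The derivative of $\vartheta'\mapsto\E_{\vartheta'}Y$ along a unit vector $e'$ is $\E_{\vartheta'}[Y\,\partial_{e'}\phi(\vartheta')]$. By the Cauchy--Schwarz inequality, \eqref{envelope}, and \eqref{Dmoment}, its absolute value is at most $p^{\gs-o(1)}$. Since $\|\vartheta-\vartheta^\star\|\le p^{\epsilon_0}$, it follows that
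\begin{equation}\label{popHess}
\E_{\vartheta^\star}Y=-p^{\gs+o(1)}.
\end{equation}

\subsubsection*{Step 4: Uniform concentration}
For a large constant $C_0$, with probability tending to $1$, all the samples satisfy $y_n^2\le C_0\log N$ and $\|h_n\|\le N$. Let $Y'=Y\,\mathbf 1\{y^2\le C_0\log N\}$. If $C_0$ is large enough, then $|\E Y'-\E Y|\le1/N$. By \eqref{envelope}, the bound $D\le C(1+y^2)^2$, and \eqref{Dmoment},
\[
\E|Y'|^j\le Cp^\beta\,j!\,(C\log^2N)^{j-2},\qquad j\ge2 .
\]
By Bernstein's inequality \cite[Thm.~2.10]{BLM}, outside an event of probability $2e^{-a}$, the average of $N$ copies of $Y'$ differs from its mean by at most
\[
C\sqrt{p^\beta a/N}+Ca\log^2N/N .
\]

On the samples just described, $Y$ is $N^C$-Lipschitz in $(\vartheta,e)$, and so is $\E Y$. A net of at most $\exp(Cd\log N)$ pairs $(\vartheta,e)$ thus leaves a discretization error of at most $1/N\le p^\gamma$. Take $a$ to be a large multiple of $d\log N$, and recall that $\log N\le p^{-o(1)}$. With probability tending to $1$,
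\[
\sup_{\vartheta,e}\big|\partial_e^2L_N(\vartheta)-\E Y\big|\le p^{(\beta+\gamma)/2-o(1)} .
\]
Choose $\beta<\gs$ with $\beta+\gamma>2\gs$. The deviation is then smaller than \eqref{popHess} by a power of $p$, which proves the lemma. \hfill$\square$

\section{Proof of Corollary \ref{EMslow}}\label{appEM}

Since $N/d\to\infty$, the following hold with probability tending to $1$: $\|\HH\|^2\le4N$; $\|y\|^2\le2N$; and, for every unit vector $e$, at least half of the sensors have $|h_n^Te|\ge1/2$. The last claim follows from the uniform law of large numbers \cite[Sec.~8.3]{vershynin}, because these events have probability above $0.6$ and form a class of VC dimension $O(d)$.

For $\theta\in\Theta_R$, at least three quarters of the sensors then have $y_n^2+u_n^2\le C$, and hence $r_n\ge cp$. It follows that
\[
cp\,I\preceq\Gamma\preceq4I\quad\text{on }\Theta_R .
\]
Since $1/p\le N^{1/\gamma}$, the map $T_N$ is $N^{C_1}$-Lipschitz on the convex set $\Theta_R$, for some constant $C_1\ge1$.

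One round, with right query $\mu$, gives $\psi$, $\pi^+$, and $(\sigma^2)^+$. Each further round gives one product with $\Gamma$. The iteration $\mu'\leftarrow\mu'+\frac14(\psi-\Gamma\mu')$ therefore computes $T_N(\theta)$ to accuracy $N^{-C_1k-1}$ in $O(kp^{-1}\log N)$ rounds.

Perform $k$ such approximate steps, projecting onto $\Theta_R$ after each one. The simulated iterates stay within $O(1/N)$ of the exact ones for as long as the latter remain in $\Theta_R$. The simulation uses $o(d)+O(k^2p^{-1}\log N)=o(d)$ rounds, and we may include every simulated $\mu^j$ among its right queries. Hence
\[
\max_j|v^T\mu^j|\le R\,\|P_Qv\|+O(1/N).
\]
The right side tends to $0$ in probability, by Theorem~\ref{finite} with $\max\{1,\gamma\}<\beta<\ga$. \hfill$\square$

\end{document}
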